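\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\O{\mathcal{O}}
\def\P{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}

\title{\textbf{The Lipschitz Constant of First-Order Switching Flows:\\ Skew-Symmetry and the Cost of Many Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Soft switching methods discretize a flow whose field is a convex combination of the gradients of the objective and the constraints. For convex, $L$-smooth, $G$-Lipschitz problems and accuracy $\epsilon$, Upadhyay, Moon and Hashemi bound the Lipschitz constant of this field by $\O(L+G^2/\epsilon)$. They conjecture that the slope of their switch need not depend on $\epsilon$, and they regard skew-symmetry of the dynamics as an obstacle. We study how small the constant can be when the weights are arbitrary functions of the current constraint values and gradients, and every equilibrium must be an $\epsilon$-solution.

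With one constraint, weights that depend only on its value force a constant $\Omega(G^2/\epsilon)$, and the conjecture fails. Under a regularity assumption, the same bound holds whenever the skew-symmetric part of the Jacobian at equilibria stays below a fixed fraction of $L/4$. This threshold is sharp: a closed-form switch with skew-symmetric part at most $L/4$ has constant at most $7L$.

With $m$ constraints and a known bound on the diameter of the $\epsilon$-feasible set, we construct a switch with constant $\O(L\sqrt{\log m})$. For small $\epsilon$ and dimension at least $2+\log m$, we prove a lower bound of $\Omega(L\sqrt{\log m}/(\log\log m)^2)$. It improves to the matching $\Omega(L\sqrt{\log m})$ if trajectories that start feasible must stay $\epsilon$-feasible, as ours do. These two bounds need weights that sum to one. Allowing a smaller sum gives $3L$ for every $m$.
\end{abstract}

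\section{Introduction}\label{sec:intro}
We study the convex program
\begin{equation}\label{eq:P}\tag{P}
w^\ast\in\arg\min_{w\in\R^d} f(w)\qquad\text{subject to}\quad g_i(w)\le0,\quad i=1,\dots,m,
\end{equation}
with the following notion of approximate solution.
\begin{definition}
Let $\epsilon>0$. A point $w$ is $\epsilon$-feasible if $\max_i g_i(w)\le\epsilon$. It is an $\epsilon$-solution if, in addition, $f(w)\le f(w^\ast)+\epsilon$.
\end{definition}
For a single constraint $g$, the switching gradient method \cite{polyak} follows $-\nabla f$ at $\epsilon$-feasible points and $-\nabla g$ elsewhere. Upadhyay, Moon and Hashemi \cite{umh} replace this discontinuous rule by the flow
\begin{equation}\label{eq:soft}
\dot w=-F(w),\qquad F=(1-\sigma)\nabla f+\sigma\nabla g,\qquad \sigma=\min\{1,[1+\beta(g(w)-\epsilon)]_+\}.
\end{equation}
Their methods SSGM, SSPPM and SSPPM-E are its forward, backward and approximate backward Euler discretizations.

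The Lipschitz constant $G_F$ of the field is central to this program. The backward scheme with step $\eta$ needs $\O(\|w_1-w^\ast\|^2/(\eta\epsilon))$ steps, and its implicit equation is a contraction when $\eta G_F<1$. For $L$-smooth, $G$-Lipschitz functions, \cite[Proposition 2]{umh} gives $G_F\le2(L+G^2\beta)$. The analysis takes $\beta=2/\epsilon$, so the resulting complexity is $\O(\epsilon^{-2})$. The authors conjecture that $\beta$ can be independent of $\epsilon$, which would give $\O(\epsilon^{-1})$.

\subsection{Contribution}
The rule \eqref{eq:soft} is one of many ways to weight the gradients. We allow any rule based on the current constraint values and gradients, and require that the equilibria be $\epsilon$-solutions. Our first question is:
\begin{center}\it Q1: Which switches admit a Lipschitz constant that is independent of $\epsilon$?\end{center}
No switch based on $g(w)$ alone does. More generally, consider a regular switch (Definition~\ref{def:regular}) whose Jacobian at equilibria has skew-symmetric part of norm at most $\omega$. Theorem~\ref{thm:lower1} shows that
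\[
G_F\ge\frac{G^2}{45\epsilon}\Big(1-\frac{4\omega}{L}\Big).
\]
Theorem~\ref{thm:upper1} gives a closed-form switch with $\omega\le L/4$ and $G_F\le7L$, so the threshold $L/4$ is exact. Skew-symmetry, which \cite{umh} identifies as an obstacle to exploiting smoothness, is therefore \emph{necessary} for a regular switch to avoid the factor $1/\epsilon$.

Several constraints are handled in \cite{umh} through $g=\max_i g_i$. This function is not smooth, so the bound on $G_F$ no longer applies. This raises a second question:
\begin{center}\it Q2: How does the best Lipschitz constant depend on the number of constraints?\end{center}
We consider problems whose $\epsilon$-feasible set has a known diameter bound, with small $\epsilon$ and $d\ge2+\log m$. Theorems~\ref{thm:lowerm} and~\ref{thm:upperm} give the answer $L\sqrt{\log m}$, up to a factor $\O((\log\log m)^2)$. For switches that also keep feasible starting points $\epsilon$-feasible, the answer is $\Theta(L\sqrt{\log m})$. The construction needs no constraint qualification and no bound on the multipliers.

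\subsection{Related Work}
Primal flows for constrained problems include the discontinuous dynamics of \cite{mj} and the safe gradient flow of \cite{ac}, which is locally Lipschitz under constraint qualifications. Reference \cite{mac} examines when such optimization-based fields are regular. Recent primal methods for variational inequalities still choose their step from the Lipschitz constant of a field of this kind \cite{yao}. Smoothing $\max_i g_i$ to accuracy $\epsilon$ gives a smoothness constant of order $1/\epsilon$ \cite{nesterov,ul}. We know of no earlier global bound for such flows that is independent of both $\epsilon$ and the conditioning of the constraints, and of no earlier lower bound over all switches.

Our constructions use the quadratic upper models of the moving balls method \cite{ast} and of its composite extension \cite{bcp}. A continuous-time relative appears in \cite{mmc}. At $\epsilon$-feasible points, the switch of Theorem~\ref{thm:upper1} is exactly the moving balls step. What we add is an extension to all of $\R^d$ with a global Lipschitz bound. The iteration count $\O(\epsilon^{-1})$ is not new, and accelerated methods do better \cite{zl}. Our lower bounds concern fields, not oracle complexity.

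The minimum-norm point of a convex hull of gradients is the steepest common descent direction \cite{fs}. Svaiter \cite{svaiter} showed that it is $1/2$-H\"older but not Lipschitz. We replace it using entropic smoothing \cite{nesterov} at an adaptive temperature. For convex bodies in $\R^k$ under the Hausdorff metric, the best Lipschitz selection has constant of order $\sqrt k$ \cite{py}. That bound does not apply here, because a switch sees labelled points, whose barycenter is $1$-Lipschitz. We do borrow the averaging and trace arguments of the theory of projection constants \cite{grunbaum,lindenstrauss}.

\subsection{Organization}
Section~\ref{sec:background} defines the model. Section~\ref{sec:skew} gives the lower bound for one constraint, and Section~\ref{sec:optimistic} gives a switch at its threshold. Section~\ref{sec:many} treats many constraints, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

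\section{Background}\label{sec:background}
Norms are Euclidean or spectral, and $\log$ is the natural logarithm. We write $h_0=f$, $h_i=g_i$ and $f^\ast=f(w^\ast)$. The projection onto the centered ball of radius $R$ is $\clip_R$. Throughout, $d\ge2$.

Let $\P_m$ be the class of instances of \eqref{eq:P} that have a solution and in which every $h_i$ is convex, $L$-smooth and $G$-Lipschitz. Let $\P_m(D)$ be the subclass whose $\epsilon$-feasible set has diameter at most $D$.

\begin{definition}[Switch]
A switch is a map $\sigma$ from $\R^m\times(\R^d)^{m+1}$ to the probability simplex in $\R^{m+1}$. It may depend on $\epsilon,L,G,D$. Its field on an instance is
\[
F(w)=\sum_{i=0}^m\sigma_i\big(g_1(w),\dots,g_m(w),\nabla h_0(w),\dots,\nabla h_m(w)\big)\,\nabla h_i(w).
\]
On a given class, $G_F$ is the supremum of the Lipschitz constants of these fields. A switch with $G_F<\infty$ is
\begin{itemize}
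\item accurate if, on every instance, every zero of $F$ is an $\epsilon$-solution;
\item safe if, on every instance, every trajectory of $\dot w=-F(w)$ with a feasible starting point stays $\epsilon$-feasible.
\end{itemize}
\end{definition}
Accuracy is a minimal demand, since a zero of $F$ is a fixed point of the flow and of both Euler schemes. The switch \eqref{eq:soft} with $\beta=2/\epsilon$ is accurate and safe.

We use two elementary facts. First, if $h$ is convex and $L$-smooth, then $w\mapsto\nabla h(w)-Lw/2$ is $L/2$-Lipschitz. Hence $\nabla h_i-\nabla h_j$ and $w\mapsto\nabla h_i(w)-Lw$ are $L$-Lipschitz. The second lets us ignore zeros when bounding derivatives.
\begin{lemma}\label{lem:glue}
Let $\varphi$ be a continuous vector-valued function on an interval. Suppose that on $\{\varphi\ne0\}$ it is locally Lipschitz, with $\|\dot\varphi\|\le C$ almost everywhere. Then $\varphi$ is $C$-Lipschitz.
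\end{lemma}
\begin{proof}
If $\varphi$ has no zero in $[s,t]$, integrate $\dot\varphi$ over $[s,t]$. Otherwise integrate from $s$ to the first zero and from the last zero to $t$.
\end{proof}

\section{The Necessity of Skew-Symmetric Dynamics}\label{sec:skew}
In this section and the next, $m=1$. We identify a switch with the weight $\sigma(\gamma,a,b)$ of $\nabla g$, where $(\gamma,a,b)=(g(w),\nabla f(w),\nabla g(w))$.

The familiar bias of smooth penalties already shows that $\beta$ cannot be fixed. Let $s$ be the first coordinate of $w$, and take $f=-s$ and $g=s$. The field \eqref{eq:soft} vanishes at $s=\epsilon-1/(2\beta)$. Started there, SSGM, SSPPM and SSPPM-E never move, and this point is an $\epsilon$-solution only if $\beta\ge1/(4\epsilon)$. Thus the conjecture of \cite{umh} is false. To see what a successful switch must do, we measure its skew-symmetry at equilibria.

\begin{definition}\label{def:regular}
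A triple $(\gamma,a,b)$ is balanced if $a,b\ne0$ and $(1-\sigma)a+\sigma b=0$. A switch is regular if it is continuous on $\{a\ne b\}$ and differentiable at every balanced triple. Its skew $\omega$ is the supremum of $\frac12\|J_F(w)-J_F(w)^\top\|$, where $J_F$ is the Jacobian of $F$. The supremum is over instances in $\P_1$ and points $w$ at which $f,g$ are twice differentiable and the triple is balanced.
\end{definition}

\begin{theorem}\label{thm:lower1}
Consider a switch that is accurate on $\P_1$.
\begin{enumerate}
\item[(i)] If $\sigma$ depends only on $\gamma$, then $\sigma(2\epsilon)-\sigma(-3\epsilon)>1/3$ and $G_F\ge G^2/(45\epsilon)$.
\item[(ii)] If the switch is regular with skew $\omega$, then
\[
G_F\ge\frac{G^2}{45\epsilon}\Big(1-\frac{4\omega}L\Big).
\]
\end{enumerate}
\end{theorem}
By part (i), when $\epsilon\le G^2/L$, no other switching function improves the bound of \cite{umh} by more than a constant factor.

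To compare part (ii) with \cite[Proposition 1]{umh}, note that the only non-symmetric term in the Jacobian of \eqref{eq:soft} is a multiple of $\nabla f\,\nabla g^\top$. The two gradients are parallel at a balanced triple, so \eqref{eq:soft} has $\omega=0$. This symmetry at equilibria is by itself enough to force a large Lipschitz constant.

\section{Optimistic Switching}\label{sec:optimistic}
In \cite{umh}, optimism enters through the discretization. We place it inside the switch, by choosing the weight from the predicted constraint value at the look-ahead point
\[
x(w)=w-F(w)/L.
\]
The quadratic upper model of $g$ is at most $\epsilon$ at $x(w)$ exactly when
\[
\|F-b\|^2\le E:=\|b\|^2-2L(\gamma-\epsilon).
\]
The radius $R_0=\sqrt{[E]_+}$ need not be Lipschitz near its zeros, so we shrink it there:
\begin{equation}\label{eq:OS}\tag{OS}
F=b+\clip_R(a-b),\qquad R=\frac{R_0^2}{\max\{R_0,\|b\|/2\}}.
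\end{equation}
Here $0/0=0$. The weight is $\sigma=[1-R/\|a-b\|]_+$ if $a\ne b$. If $a=b$, we set $\sigma=1$ when $R=0$ and $\sigma=0$ otherwise.

\begin{theorem}\label{thm:upper1}
On $\P_1$, the switch \eqref{eq:OS} is accurate, safe and regular, with
\[
G_F\le7L,\qquad\omega\le L/4.
\]
Moreover, start from any $w_1$ and run either
\[
w_{t+1}=w_t-\eta F(w_t)\ \ \text{with }0<\eta\le\tfrac3{4L},\qquad\text{or}\qquad w_{t+1}=w_t-\eta F(w_{t+1})\ \ \text{with }0<\eta<\tfrac1{7L}.
\]
If $T>\|w_1-w^\ast\|^2/(2\eta\epsilon)$, then one of $x(w_1),\dots,x(w_{T+1})$ is an $\epsilon$-solution.
\end{theorem}
One may output the $\epsilon$-feasible look-ahead point with the least objective value. With $\eta=1/(14L)$, the implicit equation is a $1/2$-contraction and the number of steps is $\O(L\|w_1-w^\ast\|^2/\epsilon)$. This is the guarantee that the conjecture was meant to deliver. The constant $7L$ is optimal up to the factor $7$, because $f=g$ forces $F=\nabla f$.

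\section{Switching among Many Constraints}\label{sec:many}
\subsection{A Lower Bound for All Switches}
A constant of order $L$ cannot be maintained as $m$ grows. The next result assumes no regularity of the weights and no limit on the work spent computing them.
\begin{theorem}\label{thm:lowerm}
There is an absolute constant $c>0$ with the following property. Let $m\ge3$, $d\ge2+\log m$ and
\[
\epsilon\le10^{-8}\,\frac{\min\{G^2/L,\,LD^2\}}{\log m}.
\]
Then, on $\P_m(D)$:
\begin{enumerate}
\item[(i)] every safe switch has $G_F\ge cL\sqrt{\log m}$;
\item[(ii)] every accurate switch has $G_F\ge cL\sqrt{\log m}/(\log\log m)^2$.
\end{enumerate}
\end{theorem}
The proof places the gradients on a flat ellipsoid of dimension $\Theta(\log m)$ that misses the origin. In the normal direction, $F$ must agree with the center of the ellipsoid. If $G_F$ is small, rotational symmetry passes this agreement from thin directions to successively thicker ones. Safety and accuracy each forbid it in the thickest direction.

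\subsection{A Matching Construction}
Set
\[
\Gamma=\log\big(4m(1+GD/\epsilon)\big),\qquad\mu=\frac{\epsilon}{4\Gamma},\qquad\rho=\sqrt{L\epsilon/\Gamma}.
\]
Define the upper models $q_i^w(x)=h_i(w)+\ip{\nabla h_i(w)}{x-w}+\frac L2\|x-w\|^2$, and let
\begin{equation}\label{eq:V}
\begin{gathered}
P_w(x)=q_0^w(x)+\mu\sum_{i=1}^m\exp\Big(\frac{q_i^w(x)-\epsilon/2}{\mu}\Big),\\
U(w)=L\big(w-\arg\min_xP_w(x)\big),\qquad V(w)=\clip_\rho U(w).
\end{gathered}
\end{equation}
The field $U$ is a softmax switch evaluated at predicted constraint values. Clipping makes it uniformly Lipschitz, but its weights may then sum to less than one. We return to the convex hull by adding a common descent direction.

For $p=(p_0,\dots,p_m)$, let $r$ be the distance from $0$ to $\conv\{p_i\}$, and let $\ell=1+\log(m+1)$. Put $\zeta(p)=0$ if $r=0$. Otherwise put $\zeta(p)=\sum_i\pi_ip_i$, where $\pi$ minimizes
\begin{equation}\label{eq:zeta}
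\frac12\Big\|\sum_i\pi_ip_i\Big\|^2+\frac{r^2}{2\ell}\sum_i\pi_i\log\pi_i
\end{equation}
over the simplex. In both cases $\zeta(p)\in\conv\{p_i\}$, so the following is the field of a switch:
\begin{equation}\label{eq:MOS}\tag{MOS}
F(w)=V(w)+\zeta\big(\nabla h_0(w)-V(w),\dots,\nabla h_m(w)-V(w)\big).
\end{equation}

\begin{theorem}\label{thm:upperm}
For all $m\ge1$ and $\epsilon>0$, the switch \eqref{eq:MOS} is accurate and safe on $\P_m(D)$, and
\[
G_F\le15L\sqrt{1+\log(m+1)}.
\]
A trajectory with a feasible starting point is an $\epsilon$-solution at all times
\[
t\ge\Gamma\Big(\frac{16D^2}\epsilon+\frac{2\Gamma}L\Big).
\]
The field $V$ has the same accuracy, safety and convergence properties, and is $3L$-Lipschitz.
\end{theorem}
Thus Theorem~\ref{thm:lowerm}(i) is tight up to a constant. The last assertion shows its scope: the factor $\sqrt{\log m}$ is the cost of weights that sum to one, as they do in \eqref{eq:soft}. A flow that may slow down avoids it.

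\section{Conclusion}\label{sec:conclusion}
For smooth convex problems with one constraint, the term $G^2/\epsilon$ in the Lipschitz constant of a soft switching flow cannot be removed by changing the switching function. It can be removed by letting the weights depend on the gradients, and for regular switches the least skew that permits this for all $\epsilon$ is $L/4$. With many constraints, under the hypotheses of Theorem~\ref{thm:lowerm}, the best constant of a safe and accurate switch has order $L\sqrt{\log m}$.

Two questions remain. For switches that are only accurate, our bounds differ by a factor $(\log\log m)^2$. Also, evaluating \eqref{eq:MOS} requires solving two convex problems, and we do not know a closed form with the same constant.

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{thm:lower1}}
Let $s,y$ be the first two coordinates of $w$. Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{L[t]_+,G\}$. For $A\in[G/3,2G/3]$ and $B=G-A$, consider
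\begin{equation}\label{eq:inst}
f(w)=-As+\chi(s-10\epsilon/G),\qquad g(w)=Bs+\chi(-s-10\epsilon/G).
\end{equation}
This instance lies in $\P_1$ and has $f^\ast=0$. Every $\epsilon$-solution has $-\epsilon/A\le s\le\epsilon/B$, and hence $Bs\in[-2\epsilon,\epsilon]$.

The field has the form $F_1(s)e_1$ with $F_1$ continuous. Both derivatives in \eqref{eq:inst} equal $-A$ far to the left and $B$ far to the right. By accuracy, $F_1$ is therefore negative for $Bs<-2\epsilon$ and positive for $Bs>\epsilon$. When $\gamma=Bs$ lies in $[-3\epsilon,2\epsilon]$, we have $|s|\le9\epsilon/G$, so both functions are locally linear and
\[
F_1(s)=\phi(\gamma,A):=G\,\sigma\big(\gamma,-Ae_1,(G-A)e_1\big)-A.
\]
In particular,
\begin{equation}\label{eq:signs}
\phi(-3\epsilon,G/3)<0<\phi(2\epsilon,2G/3).
\end{equation}

\emph{Part (i).} Here \eqref{eq:signs} says that $\sigma(-3\epsilon)<1/3$ and $\sigma(2\epsilon)>2/3$. So on any instance \eqref{eq:inst}, $F_1$ changes by more than $G/3$ over a distance $5\epsilon/B\le15\epsilon/G$.

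\emph{Part (ii).} We may assume $\omega<L/4$. Follow the segment from $(-3\epsilon,G/3)$ to $(2\epsilon,2G/3)$, and let $(\gamma,A)$ be the first zero of $\phi$. Its triple $(\gamma,a,b)=(\gamma,-Ae_1,Be_1)$ is balanced. Thus $\phi$ is differentiable there, and its derivative along the segment is nonnegative. With $\xi=\nabla_a\sigma+\nabla_b\sigma$ at this triple, we obtain
\begin{equation}\label{eq:dir}
5\epsilon\,\partial_\gamma\phi\ge-\frac G3\,\partial_A\phi=\frac G3(1+G\xi_1).
\end{equation}

We next bound $\xi_1$. Let $\kappa(0)=0$ and $\kappa'(t)=\clip_{G/6}(Lt/2)$, and consider
\[
f(w)=-As+\kappa(s\pm y),\qquad g(w)=\gamma+Bs+\kappa(s\pm y).
\]
For either sign this instance lies in $\P_1$, with a solution at $s=\mp y=-\gamma/B$. At $w=0$ its triple is $(\gamma,a,b)$, and both Hessians equal $H=\frac L2(e_1\pm e_2)(e_1\pm e_2)^\top$. Since $b-a=Ge_1$,
\[
J_F(0)=H+Ge_1(\partial_\gamma\sigma\,b+H\xi)^\top.
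\]
The entries $(1,2)$ and $(2,1)$ of this matrix differ by $\frac{GL}2(\xi_2\pm\xi_1)$. This is at most $2\omega$ in absolute value for both signs, so $G|\xi_1|\le4\omega/L$. Returning to \eqref{eq:inst} and using \eqref{eq:dir},
\[
G_F\ge B\,\partial_\gamma\phi\ge\frac G3\cdot\frac G{15\epsilon}\Big(1-\frac{4\omega}L\Big).
\]

\section{Proof of Theorem \ref{thm:upper1}}
Write $B=\|b\|$. Note that $0\le R\le R_0$ and that $R$ is continuous.

\emph{Lipschitz constant.} Move $w$ along a line with unit velocity $u$. Almost everywhere, $|\dot B|\le L$ and
\[
|\dot E|=2|\ip b{\dot b-Lu}|\le2LB.
\]
Where $R>0$, it is locally Lipschitz. If $\sqrt E\ge B/2$, then $R=\sqrt E$ and $|\dot R|\le2L$ almost everywhere. Otherwise $R=2E/B$ and $|\dot R|\le4L+2LE/B^2\le9L/2$. By Lemma~\ref{lem:glue}, $R$ is $9L/2$-Lipschitz. Both $b$ and $a-b$ are $L$-Lipschitz, and
\[
\|\clip_R z-\clip_{R'}z'\|\le\|z-z'\|+|R-R'|.
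\]
Hence $G_F\le7L$.

\emph{Safety.} If $g(w)\ge\epsilon$, then $\|F-b\|\le R_0\le B$, which gives $\ip bF\ge0$. So $g$ cannot increase along the flow while $g\ge\epsilon$.

\emph{Regularity and skew.} The weight is continuous on $\{a\ne b\}$. At a balanced triple, $0<\sigma<1$ and $R=\|F-b\|=B$. Nearby we thus have $R=\sqrt E$ and $\sigma=1-R/\|a-b\|$, which is smooth. Let $n=b/B$ and $\Pi=I-nn^\top$. At such a point, $(a-b)/\|a-b\|=-n$ and $\nabla R=(\nabla^2g-LI)n$. Differentiating \eqref{eq:OS} gives
\[
J_F=Lnn^\top+\Pi H,\qquad H=(1-\sigma)\nabla^2f+\sigma\nabla^2g.
\]
The skew-symmetric part has norm $\frac12\|\Pi Hn\|=\frac12\|\Pi(H-\frac L2I)n\|\le L/4$.

\emph{Accuracy and convergence.} We claim that if $x(w)$ is not an $\epsilon$-solution, then
\begin{equation}\label{eq:key}
\ip{F(w)}{w-w^\ast}\ge\epsilon+\frac3{8L}\|F(w)\|^2.
\end{equation}
By smoothness, $f(x(w))\le q_f$ and $g(x(w))\le q_g$, where
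\[
q_f=f(w)-\frac{\ip aF}L+\frac{\|F\|^2}{2L},\qquad q_g=g(w)-\frac{\ip bF}L+\frac{\|F\|^2}{2L}=\epsilon+\frac{\|F-b\|^2-E}{2L}.
\]
If $\sigma<1$, then $R>0$ and $\|F-b\|^2\le R^2\le E$. So $x(w)$ is $\epsilon$-feasible, and therefore $q_f>f^\ast+\epsilon$.

If $\sigma>0$, then $\|F-b\|=R$ and $q_g\ge\epsilon-(R_0^2-R^2)/(2L)$. Either $R=R_0$, or else $R<B/2$ and
\[
R_0^2-R^2=R(B/2-R)\le B^2/16\le\|F\|^2/4,
\]
since $\|F\|\ge B-R$. In both cases $q_g\ge\epsilon-\|F\|^2/(8L)$.

Convexity now gives
\[
\ip F{w-w^\ast}\ge(1-\sigma)(f(w)-f^\ast)+\sigma g(w)=(1-\sigma)(q_f-f^\ast)+\sigma q_g+\frac{\|F\|^2}{2L},
\]
and \eqref{eq:key} follows. At a zero of $F$, \eqref{eq:key} fails and $x(w)=w$, which proves accuracy.

Suppose that none of $x(w_1),\dots,x(w_{T+1})$ is an $\epsilon$-solution, and let $D_t=\|w_t-w^\ast\|$. The forward and backward schemes satisfy, respectively,
\begin{align*}
D_t^2-D_{t+1}^2&=2\eta\ip{F(w_t)}{w_t-w^\ast}-\eta^2\|F(w_t)\|^2,\\
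D_t^2-D_{t+1}^2&\ge2\eta\ip{F(w_{t+1})}{w_{t+1}-w^\ast}.
\end{align*}
By \eqref{eq:key}, both right-hand sides are at least $2\eta\epsilon$. Summing gives $T\le D_1^2/(2\eta\epsilon)$.

\section{Proof of Theorem \ref{thm:lowerm}}
We begin with a geometric lemma. Let $S,k\ge1$ be integers and $N=S(k+1)$. Split $\R^N$ into orthogonal subspaces $X_1,\dots,X_S$ of dimension $k+1$, and choose unit vectors $u_j\in X_j$. Let $u_{S+1}$ be a unit normal to $\R^N$ in $\R^{N+1}$. Let $M$ act as $s_j=2^{1-j}$ on $X_j$, with $Mu_{S+1}=0$. Put
\[
z=\sum_{j=1}^{S+1}z_ju_j,\qquad z_j=\frac{2^{-j}}{\sqrt S}.
\]
Fix unit vectors $p_0,\dots,p_m\in\R^N$. For orthogonal maps $O$ of $\R^{N+1}$ and $Q$ of $\R^N$, define the tuple
\[
a^{O,Q}=\big(O(z+MQp_i)\big)_{i=0}^m.
\]
Its entries have norm less than $1.6$. Let $\mathcal U$ be the set of tuples in $(\R^{N+1})^{m+1}$ whose entries have norm at most $2$, with the distance $\max_i\|a_i-a_i'\|$.

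\begin{lemma}\label{lem:rot}
Let $\psi:\mathcal U\to\R^{N+1}$ be $K$-Lipschitz, with $\psi(a)\in\conv\{a_i\}$ for all $a$. If
\begin{equation}\label{eq:hyp}
\ip{O^\top\psi(a^{O,Q})}{u_1}\le z_1/2\qquad\text{for all }O,Q,
\end{equation}
then $K\ge\sqrt k/(11S^{3/2})$.
\end{lemma}
\begin{proof}
Convolve $\psi$ with a smooth kernel of radius $\delta<0.1$. On tuples with entries of norm below $1.9$, the result $\psi_\delta$ is smooth, $K$-Lipschitz and within $K\delta$ of $\psi$. For $\|z'\|+\|M'\|<1.9$, set
\[
\bar\psi(z',M')=\E_{O,Q}\,O^\top\psi_\delta\big((O(z'+M'Qp_i))_i\big),
\]
where $O,Q$ are independent and Haar distributed. For all orthogonal $O$ and $Q$,
\begin{equation}\label{eq:sym}
\bar\psi(Oz',OM')=O\bar\psi(z',M'),\qquad\bar\psi(z',M'Q)=\bar\psi(z',M').
\end{equation}
From now on, $\bar\psi$ and its differential $\partial\bar\psi[\cdot,\cdot]$ are evaluated at $(z,M)$. Let $\phi_j=\ip{\bar\psi}{u_j}/z_j$. Every point $z+MQp_i$ has coordinate $z_{S+1}$ along $u_{S+1}$. This and \eqref{eq:hyp} give
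\begin{equation}\label{eq:ends}
\phi_{S+1}\ge1-K\delta/z_{S+1},\qquad\phi_1\le1/2+K\delta/z_1.
\end{equation}

Fix $j\le S$ and an orthonormal basis $e_1,\dots,e_k$ of $X_j\cap u_j^\perp$. Let $u\in\{u_j,u_{j+1}\}$, write $Mu=su$, and put $\Omega=e_lu^\top-ue_l^\top$. Then
\[
\Omega z=\ip zu e_l,\qquad\Omega M=s\,e_lu^\top-s_j\,ue_l^\top,\qquad M\Omega=s_j\,e_lu^\top-s\,ue_l^\top.
\]
Differentiating \eqref{eq:sym} gives $\partial\bar\psi[\Omega z,\Omega M]=\Omega\bar\psi$. If $s>0$, it also gives $\partial\bar\psi[0,M\Omega]=0$, and we subtract $s/s_j$ times this identity from the first. In either case, the component along $e_l$ reads
\[
\ip zu\,\ip{e_l}{\partial\bar\psi[e_l,0]}-\Big(s_j-\frac{s^2}{s_j}\Big)\ip{e_l}{\partial\bar\psi[0,ue_l^\top]}=\ip{\bar\psi}u.
\]
For $u=u_j$, this says that $\ip{e_l}{\partial\bar\psi[e_l,0]}=\phi_j$. Now take $u=u_{j+1}$ and average over $l$:
\begin{equation}\label{eq:step}
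z_{j+1}|\phi_j-\phi_{j+1}|\le\frac{s_j}k|\tau|,\qquad\tau:=\sum_{l=1}^k\ip{e_l}{\partial\bar\psi[0,ue_l^\top]}.
\end{equation}

To bound $\tau$, let $\Pi$ project onto the span of $e_1,\dots,e_k$. For fixed $O,Q$, let $t_i$ be $O^\top$ times the derivative of $\psi_\delta$ at $a^{O,Q}$ when only its $i$th entry moves, with velocity $Ou$. The chain rule gives
\[
\tau=\E_{O,Q}\sum_i\ip{\Pi t_i}{Qp_i}.
\]
The Lipschitz property gives $\|\sum_i\pm t_i\|\le K$ for every choice of signs. So for a standard Gaussian vector $\xi$ in the range of $\Pi$,
\[
\sqrt{2/\pi}\sum_i\|\Pi t_i\|=\E_\xi\sum_i|\ip{t_i}\xi|\le K\,\E\|\xi\|\le K\sqrt k.
\]
Hence $|\tau|\le K\sqrt{\pi k/2}$. Since $s_j/z_{j+1}=4\sqrt S$, summing \eqref{eq:step} over $j$ yields
\[
\phi_{S+1}-\phi_1\le4S^{3/2}K\sqrt{\pi/(2k)}.
\]
Use \eqref{eq:ends}, let $\delta\to0$, and note that $8\sqrt{\pi/2}<11$.
\end{proof}

\emph{Normalization.} Let $n=\lfloor\log_5m\rfloor$ and $r_0=\min\{G,LD\}/40$. Replace each function $h$ by $(L/r_0^2)\,h(r_0\,\cdot/L)$, and rescale $\epsilon$ and the switch accordingly. This divides $G_F$ by $L$. So we may assume
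\[
L=1,\qquad G\ge40,\qquad D\ge40,\qquad\epsilon\le2\cdot10^{-5}/\max\{n,1\}.
\]

\emph{Quadratic instances.} We use quadratics $h_i$ with $h_i(0)=0$, $\|\nabla h_i(0)\|\le2$ and Hessian between $I/4$ and $3I/4$. Each is understood to be replaced by $\min_v\{h_i(v)+G\|\cdot-v\|\}$. This function is convex and $G$-Lipschitz. It is $1$-smooth because its conjugate, the restriction of $h_i^\ast$ to a ball, is $1$-strongly convex. It agrees with $h_i$ wherever $\|\nabla h_i\|\le G$, and in particular on a neighborhood of the ball of radius $20$. On the boundary of that ball $h_i\ge10>\epsilon$, while $0$ is feasible. These instances therefore lie in $\P_m(D)$.

Taking every $h_i=\|w\|^2/4$ shows that $G_F\ge1/2$. After decreasing $c$, we may thus assume that $m$ exceeds any fixed constant.

\emph{From a switch to a selection.} Below we choose $S,k$ with $N=S(k+1)\le n$. Embed $\R^{N+1}$ in $\R^d$ and take a unit vector $v\perp\R^{N+1}$. For $a\in\mathcal U$, let $F_a$ be the field of the instance
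\[
h_i(w)=\ip{a_i}w+\tfrac14\|w\|^2,
\]
and put $\psi(a)=F_a(0)\in\conv\{a_i\}$. We claim that $\psi$ is $K$-Lipschitz with $K=8G_F$. Given $a'\in\mathcal U$ at distance $\kappa\in(0,4]$ from $a$, define
\[
h_i'(w)=\ip{a_i'}w+\tfrac14\|w\|^2+\frac{\ip{a_i-a_i'}w\ip vw}{4\kappa}.
\]
These are quadratics of the kind above, and their field at $0$ is $\psi(a')$. At $w=4\kappa v$, each $h_i'$ has the same value and gradient as $h_i$, so the two fields agree there. Hence $\|\psi(a)-\psi(a')\|\le8G_F\kappa$.

Since $5^N\le m$, we can choose $p_1,\dots,p_m$ to contain a $1/2$-net of the unit sphere of $\R^N$. Let $p_0=p_1$. Then
\begin{equation}\label{eq:net}
\max_{i\ge1}\ip{Qp_i}y\ge\tfrac78\|y\|\qquad\text{for all }y\in\R^N\text{ and all }Q.
\end{equation}
It remains to verify \eqref{eq:hyp} for $a=a^{O,Q}$.

\emph{Part (i).} Take $S=1$ and $k=n-1$, so that $z_1=1/2$ and $z_2=1/4$. We may assume $G_F\le\sqrt n$. Run the flow of $F_a$ from $0$ until time $t=1/(384\sqrt n)$. By Gr\"onwall's inequality its speed is at most $2e^{\sqrt nt}\le6$. Thus $\|w(t)+t\psi(a)\|\le3\sqrt n\,t^2$. For $i\ge1$, safety and convexity give
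\[
\epsilon\ge g_i(w(t))\ge\ip{a_i}{w(t)}\ge-t\ip{a_i}{\psi(a)}-6\sqrt n\,t^2.
\]
It follows that $\ip{a_i}{\psi(a)}\ge-384\sqrt n\,\epsilon-1/64\ge-1/32$.

Write $O^\top\psi(a)=y+u_2/4$ with $y\in\R^N$. Applying \eqref{eq:net} to $-y$, we find $i\ge1$ with
\[
-\tfrac1{32}\le\ip{a_i}{\psi(a)}\le\tfrac12\|y\|-\tfrac78\|y\|+\tfrac1{16}.
\]
So $\|y\|\le1/4=z_1/2$. Lemma~\ref{lem:rot} gives $G_F\ge\sqrt{n-1}/88$.

\emph{Part (ii).} Take $S=\lceil\log_2(4\sqrt n)\rceil$ and $k=\lfloor n/S\rfloor-1$. For large $m$ we have $k\ge n/(2S)\ge1$. We may assume $K\le\sqrt{n/S}$.

Let $a'$ be obtained from $a$ by removing the term $z_{S+1}Ou_{S+1}$ from each entry. Then
\[
a_i'=OM(x+Qp_i),\qquad x=\frac1{2\sqrt S}\sum_{j\le S}u_j,\qquad\|x\|=\tfrac12.
\]
By \eqref{eq:net}, $\max_{i\ge1}\ip{a_i'}w\ge0$ for every $w$. So the instance defining $F_{a'}$ has $\max_ig_i(w)\ge\|w\|^2/4$ on the ball of radius $20$.

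On the boundary of that ball, $\ip{\nabla h_i(w)}w>0$ for every $i$, and hence $\ip{F_{a'}(w)}w>0$. By Brouwer's theorem, $F_{a'}$ has a zero in the ball. By accuracy, this zero has norm at most $2\sqrt\epsilon$. Therefore $\|\psi(a')\|\le2G_F\sqrt\epsilon$, and
\[
\|\psi(a)\|\le2G_F\sqrt\epsilon+Kz_{S+1}=z_1\Big(\frac K2\sqrt{S\epsilon}+K2^{-S}\Big)\le z_1\Big(\frac{\sqrt{n\epsilon}}2+\frac14\Big)\le\frac{z_1}2.
\]
Lemma~\ref{lem:rot} gives $G_F\ge\sqrt n/(88\sqrt2\,S^2)$. Since $S=\O(\log\log m)$, this proves (ii).

\section{Proof of Theorem \ref{thm:upperm}}
We first analyze the map $\zeta$.
\begin{lemma}\label{lem:zeta}
For all $p$ and $i$, we have $\ip{p_i}{\zeta(p)}\ge\frac12\|\zeta(p)\|^2$. Moreover,
\[
\|\zeta(p)-\zeta(p')\|\le3\sqrt\ell\,\max_i\|p_i-p_i'\|.
\]
\end{lemma}
\begin{proof}
Let $r>0$ and $\nu=r^2/(2\ell)$. Comparing $\pi$ with the weights of the minimum-norm point in \eqref{eq:zeta} gives $r^2\le\|\zeta\|^2\le2r^2$. The minimizer $\pi$ is positive and satisfies
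\begin{equation}\label{eq:kkt}
\ip{p_i}\zeta+\nu\log\pi_i=\|\zeta\|^2+\nu\sum_j\pi_j\log\pi_j\qquad\text{for all }i.
\end{equation}
The right-hand side is at least $\|\zeta\|^2-r^2/2$, which proves the first assertion.

By the implicit function theorem, $\pi$ is smooth in $(p,\nu)$ for $\nu>0$. Also $r$ is $1$-Lipschitz in $p$, and $\|\zeta\|\le\sqrt2r$, so $\zeta$ is continuous everywhere. Move $p$ along a line with $\max_i\|\dot p_i\|\le1$. Where $r>0$, we have $|\dot\nu|\le r/\ell$ almost everywhere. Differentiate \eqref{eq:kkt}, multiply by $\dot\pi_i$, and sum, using $\sum_i\dot\pi_i=0$. With $\xi_i=\ip{\dot p_i}\zeta+\dot\nu\log\pi_i$, we get
\[
\Big\langle\dot\zeta-\sum_i\pi_i\dot p_i,\ \dot\zeta\Big\rangle=-\sum_i\Big(\nu\frac{\dot\pi_i^2}{\pi_i}+\dot\pi_i\xi_i\Big)\le\frac1{4\nu}\sum_i\pi_i\xi_i^2.
\]
The function $\log^2$ is concave on $[e,\infty)$, so $\sum_i\pi_i\log^2\pi_i\le\sum_i\pi_i\log^2(e/\pi_i)\le\ell^2$. Hence $\sum_i\pi_i\xi_i^2\le(\sqrt2r+r)^2\le6r^2$. We obtain $\|\dot\zeta\|^2\le\|\dot\zeta\|+3\ell$, and so $\|\dot\zeta\|\le1+\sqrt{3\ell}\le3\sqrt\ell$. Lemma~\ref{lem:glue} completes the proof.
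\end{proof}

Dividing the functions, $\epsilon$ and $G$ by $L$ and rescaling time, we assume $L=1$. Then $\rho=2\sqrt\mu$. Let $x=w-U$ be the minimizer of $P_w$, and write
\[
a_i=\nabla h_i(w),\qquad q_i=q_i^w(x),\qquad\lambda_0=1,\qquad\lambda_i=e^{(q_i-\epsilon/2)/\mu}\ \ (i\ge1),\qquad W=\sum_{i\ge0}\lambda_i.
\]
The optimality condition is
\begin{equation}\label{eq:opt}
\sum_{i\ge0}\lambda_i(a_i+x-w)=0,\qquad\text{that is,}\qquad U=\frac1W\sum_{i\ge0}\lambda_ia_i.
\end{equation}
Also $V=\theta U$, where $\theta=\min\{1,\rho/\|U\|\}$.

\emph{Lipschitz constant.} The function $P_w$ is smooth and strongly convex, so $U$ is a smooth function of the values and gradients at $w$. Move $w$ along a line with unit velocity $u$. Put $b_i=\dot a_i-u$ and $n_i=a_i+x-w$. Almost everywhere, $\|b_i\|\le1$ and
\[
\dot q_i=\ip{n_i}{\dot x}-\ip{b_i}U.
\]
Differentiating the first equation in \eqref{eq:opt} and taking the inner product with $\dot x$ gives
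\[
W\|\dot x\|^2+\sum_{i\ge0}\lambda_i\ip{b_i}{\dot x}=-\frac1\mu\sum_{i\ge1}\lambda_i\,\dot q_i\big(\dot q_i+\ip{b_i}U\big)\le\frac{W\|U\|^2}{4\mu}.
\]
Thus $\|\dot x\|\le1+\|U\|/\rho$ and $\|\dot U\|\le2+\|U\|/\rho$. Clipping gives $\|\dot V\|\le\theta\|\dot U\|\le3$. Each $a_i-V$ is then $4$-Lipschitz, and Lemma~\ref{lem:zeta} yields $G_F\le3+12\sqrt\ell\le15\sqrt\ell$.

\emph{Descent.} Let
\[
P(w)=f(w)+\mu\sum_{i=1}^me^{(g_i(w)-\epsilon/2)/\mu},\qquad\delta=P(w)-P_w(x)\ge0.
\]
The convex functions $P\le P_w$ have the same value and gradient at $w$. Hence $\ip{\nabla P(w)}U\ge\delta$.

Suppose that $\zeta:=F-V$ is nonzero. Then $V\notin\conv\{a_i\}$, so $\theta<1$. By Lemma~\ref{lem:zeta}, $\ip{a_i-V}\zeta>0$ for all $i$. Averaging with the weights $\lambda_i/W$ gives $(1-\theta)\ip U\zeta>0$. Thus $\ip{a_i}\zeta>\theta\ip U\zeta>0$ for all $i$. Since $\nabla P(w)$ is a nonnegative combination of the $a_i$, we have in every case
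\begin{equation}\label{eq:descent}
\ip{\nabla P(w)}{F(w)}\ge\ip{\nabla P(w)}{V(w)}\ge\theta\delta.
\end{equation}
The rest of the proof uses $F$ only through \eqref{eq:descent}, so it applies to $V$ as well.

\emph{Safety and accuracy.} Note that $m\mu e^{-\Gamma}\le\epsilon/4$, and that $\mu e^{2\Gamma}\ge\epsilon e^\Gamma/4\ge\epsilon+GD$. A feasible point $w_0$ thus has $P(w_0)\le f(w_0)+\epsilon/4$. A point $w'$ with $\max_ig_i(w')=\epsilon$ lies within distance $D$ of $w_0$, so
\[
P(w')\ge f(w_0)-GD+\mu e^{2\Gamma}>P(w_0).
\]
By convexity, the whole set $\{P\le P(w_0)\}$ is $\epsilon$-feasible. Safety now follows from \eqref{eq:descent}.

If $F(w)=0$, then $\delta=0$. So $w$ minimizes $P_w$, and hence also $P$. Taking $w_0=w^\ast$ shows that $w$ is $\epsilon$-feasible and that $f(w)\le P(w)\le f^\ast+\epsilon/4$.

\emph{Convergence.} Let $w$ lie on a trajectory from a feasible point, and let $\Delta=P(w)-f^\ast-\epsilon/2$. Both $w$ and $x$ are $\epsilon$-feasible, because $P(x)\le P_w(x)\le P(w)$. Hence $\|U\|\le D$ and $\|w-w^\ast\|\le D$.

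The quadratic $\sum_i\lambda_iq_i^w$ has Hessian $WI$ and minimizer $x$. Together with the convexity of the exponential, this gives
\begin{equation}\label{eq:A}
\delta\ge\sum_{i\ge0}\lambda_i(h_i(w)-q_i)=\frac W2\|U\|^2.
\end{equation}
By \eqref{eq:A} and the convexity of the $h_i$,
\[
\sum_{i\ge0}\lambda_iq_i\le\sum_{i\ge0}\lambda_ih_i(w)\le f^\ast+WD\|U\|.
\]
For a bound in the other direction, use $\lambda(\epsilon/4+\mu\log\lambda-\mu)\ge-\mu e^{-\Gamma}$, valid for all $\lambda>0$:
\[
\sum_{i\ge0}\lambda_iq_i=P_w(x)+\sum_{i\ge1}\lambda_i\Big(\frac\epsilon2+\mu\log\lambda_i-\mu\Big)\ge P_w(x)+\frac\epsilon4W-\frac\epsilon2.
\]
Together, the last two displays give
\begin{equation}\label{eq:B}
\Delta-\delta+\frac\epsilon4W\le WD\|U\|.
\end{equation}

Suppose $\Delta>0$. If $\delta\ge\Delta/2$, then $\theta\delta\ge\frac12\min\{1,\rho/D\}\Delta$. Otherwise \eqref{eq:B} gives $W\|U\|\ge\Delta/(2D)$ and $\|U\|\ge\epsilon/(4D)$, so by \eqref{eq:A},
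\[
\theta\delta\ge\frac12\min\{\|U\|,\rho\}\,W\|U\|\ge\min\Big\{\frac\epsilon{4D},\rho\Big\}\frac\Delta{4D}.
\]
Let $T_0=16D^2/\epsilon+2\Gamma$. Then $T_0\ge2$ and $4D/\rho=\sqrt{16D^2\Gamma/\epsilon}\le T_0$. In both cases, \eqref{eq:descent} therefore gives $\dot\Delta\le-\Delta/T_0$.

Initially $\Delta\le GD$, and $\Delta$ never increases. For $t\ge\Gamma T_0$ we thus have $\Delta\le GDe^{-\Gamma}\le\epsilon/2$, and so $f(w)\le P(w)\le f^\ast+\epsilon$. Undoing the normalization $L=1$ gives the stated time.
\end{document}
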